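# Word-of-mouth learning with uncertain initial popularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Fudenberg (2004) show that rational agents who sample two or more predecessors, and receive minimally informative signals, learn the better of two alternatives when the payoff difference takes two values and determines the initial popularities. This paper drops both restrictions on the payoff difference. There are finitely many states, both alternatives are initially present in each, and sampling is proportional with a bounded random sample size. Signals are bounded, informative, ordered by their likelihood ratios, and able to overturn the prior. If a positive share of agents samples exactly two others, and turnover satisfies an explicit bound, then the population converges to efficiency exponentially fast, even when inefficient herds are stationary. With two payoff values the conditions are sharp: if nobody samples exactly two others (and some sample more), or if the bound is strictly violated, then every strictly stationary inefficient herd attracts an open set of initial positions. Samples of size two can thus succeed where every larger fixed sample size fails.

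*JEL classification:* C72; D83

*Keywords:* Social learning; Word-of-mouth; Herding; Sample size; Initial conditions

## 1. Introduction

This paper asks when word-of-mouth communication corrects a bad start. We use the model of Banerjee and Fudenberg (2004), henceforth BF, in which each new member of a large population consults a few current members, receives a noisy signal, and commits to one of two alternatives.

Suppose that you move to a new town and must choose between two internet providers. You ask some neighbors, and most of them use the first. Perhaps it is the better one. Or perhaps it once offered a large discount, and later arrivals have been copying the discount's customers ever since. You cannot tell, and neither could your neighbors.

Will the town end up with the better provider? Does it help if newcomers ask more people?

BF's efficiency theorem (their Theorem 4) excludes this kind of uncertainty. It assumes that there are two states of the world, so that the identity of the better alternative determines the initial market shares. Under that assumption, samples of any size $N\ge2$ and minimally informative signals lead to efficiency. With more states, BF show that the population still herds, but that there can be stationary points at which it herds on the wrong alternative with positive probability. They show that some nearby paths move away from such a point. Their argument does not determine whether the point can be reached when both alternatives are initially in use.

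We answer this question, and the answer turns on samples of size exactly two. We allow any finite set of states, with any number of payoff levels. Signals are bounded, informative and ordered by their likelihood ratios; the ordering is automatic in BF's model. A fraction $\gamma<1$ of the population is replaced each period, and a newcomer samples $N$ others with probability $\pi_N$, where $N\ge1$ is bounded. Let $\kappa>1$ be the ratio of the largest to the smallest likelihood ratio of the signal that accompanies a sample of one user of each alternative. (With more than two states, take the smallest such ratio over pairs of states with different best choices.)

Our main result, Theorem 1, assumes that

$$\pi_2>0\qquad\text{and}\qquad \kappa>1+\frac{2\gamma\pi_2}{1-\gamma+\gamma\pi_1}. \tag{1.1}$$

It shows that if both alternatives are initially present in every state, and signals can overturn the prior, then every equilibrium converges to efficiency at an exponential rate. Inefficient stationary points may exist, but they are never approached. When everyone samples two others, (1.1) reads $\kappa>(1+\gamma)/(1-\gamma)$. For any given signals and any $\gamma<1$, it holds whenever $\pi_2$ is positive and small enough.

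Our second result, Theorem 2, shows that neither part of (1.1) can be dropped. In BF's setting of two payoff values, the two theorems give a necessary and sufficient condition for convergence to efficiency from all interior initial positions. This condition applies for generic priors that signals can overturn, apart from the case of equality in (1.1). BF tentatively concluded that larger samples favor global convergence. We give an example in which samples of size two always lead to efficiency from the interior, while each larger sample size leads to a wrong herd from an open set of initial positions.

Why should two be special? Once herds have formed, dissenters are rare. An agent who meets one dissenter in a sample of three or more can still see which way the herd runs, and she may rationally follow it. An agent who meets one user of each alternative cannot. She must weigh the amount of dissent from herds on one alternative against the amount of dissent from herds on the other. The choices of such agents push these two amounts toward balance, and near balance their signals decide their choices. Whenever that happens, dissent from wrong herds gains on dissent from correct ones. The inequality in (1.1) ensures that the system cannot keep jumping over the region of balance.

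## 2. The model

There are two alternatives, $a$ and $b$, and a finite set $I$ of states. State $i$ has prior probability $p_i>0$, and in it the payoff to $a$ exceeds the payoff to $b$ by $\Delta_i\ne0$. The sets $H=\{i:\Delta_i>0\}$ and $L=\{i:\Delta_i<0\}$ are both nonempty. We write $\sigma_i$ for the sign of $\Delta_i$ and put $w_i=p_i|\Delta_i|$.

The population has unit mass, and $x_i(t)$ is the share that uses $a$ at date $t$ if the state is $i$. The initial position $\mathbf x(0)=(x_i(0))_{i\in I}$ is common knowledge, but the state is not. A position is *interior* if $0<x_i<1$ for all $i$.

In each period a fraction $\gamma\in(0,1)$ of the population is replaced. A newcomer samples $N$ current members with probability $\pi_N$. The distribution $\pi$ has finite support in $\{1,2,\dots\}$, and $\pi_1<1$. We consider only sample sizes in this support. Sampling is proportional, so a sample $\zeta=(m,n)$ of $m$ users of $a$ and $n$ users of $b$, with $N=m+n$, has probability

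$$\mu(\zeta\mid x)=\pi_N\binom Nm x^m(1-x)^n .$$

We call $(1,1)$ the *split pair*.

The newcomer also sees a signal $s$ with strictly positive density $f_i(s\mid\zeta)$. All integrals below are over $s$. For $i\in H$ and $j\in L$ put $\ell_{ij}=f_i/f_j$. We assume throughout that the following hold for every $\zeta$.

**(S1) Bounded signals.** There is $r<\infty$ such that $f_i\le rf_j$ for all $i,j\in I$.

**(S2) Informative signals.** If $i\in H$ and $j\in L$, then $f_i$ and $f_j$ define different distributions.

**(S3) Ordered signals.** For any $s$ and $s'$, either $\ell_{ij}(s)\ge\ell_{ij}(s')$ for all $(i,j)\in H\times L$, or $\ell_{ij}(s)\le\ell_{ij}(s')$ for all $(i,j)\in H\times L$.

Condition (S3) holds if signals have the monotone likelihood ratio property in $\Delta$. In the *two-payoff model* of BF, $\Delta_i$ takes two values and $f_i$ depends on $i$ only through $\Delta_i$. There (S3) is automatic, (S2) is BF's requirement that signals convey some information, and (S1) is the case in which inefficient stationary herds arise.

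The expected gain from choosing $a$ rather than $b$ after $(\zeta,s)$ has the sign of

$$g_\zeta(s;\mathbf x)=\sum_i\sigma_iw_i\,\mu(\zeta\mid x_i)f_i(s\mid\zeta).$$

In an equilibrium, the date-$t$ newcomers choose $a$ with a probability $\psi_t(\zeta,s)$ that equals 1 where $g_\zeta(s;\mathbf x(t))>0$ and 0 where $g_\zeta(s;\mathbf x(t))<0$. Ties may be broken in any measurable way. Put $\phi_i(\zeta)=\int\psi_t(\zeta,s)f_i(s\mid\zeta)$ and $\bar\phi_i(\zeta)=1-\phi_i(\zeta)$, suppressing the date. Then

$$x_i(t+1)=(1-\gamma)x_i(t)+\gamma\sum_\zeta\mu(\zeta\mid x_i(t))\,\phi_i(\zeta). \tag{2.1}$$

Since $\gamma<1$, a path that starts in the interior stays there.

A *corner* is a point $\mathbf x^*\in\{0,1\}^I$. We describe it by the sets $A=\{i:x_i^*=1\}$ and $B=\{i:x_i^*=0\}$. It is *efficient* if $A=H$, and *constant* if $A$ or $B$ is empty.

**Definition.** A corner is *stationary* if, for every sample size $N$ and almost every $s$,

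$$\sum_{i\in A}\sigma_iw_if_i(s\mid N,0)\ge0\qquad\text{and}\qquad-\sum_{i\in B}\sigma_iw_if_i(s\mid 0,N)\ge0. \tag{2.2}$$

A nonconstant corner is *strictly stationary* if, for some $\delta>0$, the left sides are at least $\delta\max_if_i(s\mid N,0)$ and $\delta\max_if_i(s\mid 0,N)$, respectively.

Condition (2.2) says that it is optimal to follow a unanimous sample. At a nonconstant stationary corner it forces $A\cap H$ and $B\cap L$ to be nonempty.

**Definition.** Signals are *minimally informative* if neither constant corner is stationary.

In other words, signals can overturn the prior. In BF's model this follows from their condition of the same name.

Finally, define

$$\lambda=1-\gamma+\gamma\pi_1,\qquad k=2\gamma\pi_2,\qquad\Lambda=1+k/\lambda,$$

$$\kappa_{ij}(\zeta)=\frac{\operatorname{ess\,sup}\ell_{ij}(\cdot\mid\zeta)}{\operatorname{ess\,inf}\ell_{ij}(\cdot\mid\zeta)},\qquad\kappa(\zeta)=\min_{i\in H,\,j\in L}\kappa_{ij}(\zeta).$$

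By (S2), $\kappa(\zeta)>1$. When $\zeta$ is omitted from $\kappa$, $\kappa_{ij}$, $\phi_i$ or $\bar\phi_i$, it is the split pair. Thus (1.1) says that $\pi_2>0$ and $\kappa>\Lambda$.

## 3. Sampling in pairs

### 3.1. Some preliminaries

We first record three facts about a single decision. Fix $\zeta$, and for $c\in\mathbb R_+^I$ write

$$P_c=\sum_{i\in H}c_if_i,\qquad Q_c=\sum_{j\in L}c_jf_j .$$

**Lemma 1.**

(a) *If $P_c$ and $Q_c$ are positive, then $\operatorname{ess\,sup}(P_c/Q_c)\ge\kappa(\zeta)\operatorname{ess\,inf}(P_c/Q_c)$.*

(b) *The number $d_\zeta=\min\{\int|P_c-Q_c|:c\ge0,\ \sum_ic_i=1\}$ is positive.*

(c) *At an interior position, for all $i\in H$ and $j\in L$,*

$$\phi_i(\zeta)-\phi_j(\zeta)\ge d_\zeta\min\{\phi_j(\zeta),\bar\phi_j(\zeta)\}\ge0 .$$

**Proof.** See Appendix A. □

We write $d=d_{(1,1)}$. Up to a constant, the average payoff is $U(\mathbf x)=\sum_i\sigma_iw_ix_i$. The next lemma is BF's improvement argument (their Lemma 1 and Theorem 1) in the quantitative form that we need.

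**Lemma 2.** *Every equilibrium path converges to a stationary corner. If $\pi_2>0$, then*

$$U(\mathbf x(t+1))-U(\mathbf x(t))\ge\gamma\pi_2d\sum_iw_ix_i(t)(1-x_i(t)). \tag{3.1}$$

**Proof.** Write $g^+$ and $g^-$ for the positive and negative parts of $g$. We have $\sum_\zeta\mu(\zeta\mid x)\,m/N=x$, and optimality gives $\sum_i\sigma_iw_i\mu(\zeta\mid x_i)\phi_i(\zeta)=\int g_\zeta^+$. Hence $U(\mathbf x(t+1))-U(\mathbf x(t))=\gamma G(\mathbf x(t))$, where

$$G(\mathbf x)=\sum_\zeta\Big(\int g_\zeta^+-\frac mN\int g_\zeta\Big)=\sum_\zeta\Big(\frac nN\int g_\zeta^++\frac mN\int g_\zeta^-\Big).$$

The function $G$ is continuous and every term is nonnegative. Since $U$ is bounded, $G(\mathbf x(t))\to0$.

Take $N\ge2$ with $\pi_N>0$, and keep only the term for $\zeta=(N-1,1)$. By Lemma 1(b),

$$G(\mathbf x)\ge\frac1N\int|g_\zeta|\ge\pi_Nd_\zeta\sum_iw_ix_i^{N-1}(1-x_i).$$

For $N=2$ this gives (3.1). In general it shows that the distance from $x_i(t)$ to $\{0,1\}$ tends to zero. As $|x_i(t+1)-x_i(t)|\le\gamma<1$, the path converges to a corner $\mathbf x^*$. Then $G(\mathbf x^*)=0$, and the vanishing of the terms for unanimous samples is (2.2). □

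### 3.2. The system near a corner

In this subsection $\pi_2>0$, and we fix an interior equilibrium path that converges to a nonconstant corner $\mathbf x^*$. Inequalities are asserted for large $t$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$, with constants that may depend on the path. Undated quantities are evaluated at date $t$.

The model is symmetric under exchanging $a$ with $b$, $H$ with $L$, and $A$ with $B$. We therefore state some results for $A$ only, and use their mirror images for $B$.

Let $\varepsilon_i=|x_i-x_i^*|>0$ be the share of *dissenters* in state $i$. We aggregate dissent from correct herds and from wrong herds separately:

$$u_A=\sum_{A\cap H}w_i\varepsilon_i,\qquad v_A=\sum_{A\cap L}w_i\varepsilon_i,\qquad u_B=\sum_{B\cap L}w_i\varepsilon_i,\qquad v_B=\sum_{B\cap H}w_i\varepsilon_i .$$

Put $M=\sum_iw_i\varepsilon_i$, $D_A=u_A-v_A$ and $D_B=u_B-v_B$. Then

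$$D:=U(\mathbf x^*)-U(\mathbf x(t))=D_A+D_B .$$

**Lemma 3.** *There is $c_0>0$ such that $c_0M\le D\le M$. Moreover, $\sum_tM(t)<\infty$ and $M(t+1)=O(M(t))$.*

**Proof.** Eventually $x_i(1-x_i)\ge\varepsilon_i/2$. Summing (3.1) from date $t$ onward gives

$$M(t)\ge D(t)\ge\tfrac12\gamma\pi_2d\sum_{\tau\ge t}M(\tau).$$

All three claims follow. □

Next we describe how dissent evolves. For $i\in A$ define

$$\xi_i=\lambda+k\bar\phi_i+\gamma\sum_{N\ge3}N\pi_N\bar\phi_i(N-1,1),$$

$$e_i=\gamma\sum_N\mu\big((N,0)\mid x_i\big)\bar\phi_i(N,0),\qquad\eta_i=e_i+\gamma\sum_{N\ge3}\mu\big((N-1,1)\mid x_i\big)\bar\phi_i(N-1,1).$$

Thus $e_i$ is the mass of newcomers who reject a unanimous sample of $a$'s, and $\eta_i$ adds those who side with a lone dissenter in a sample of three or more. Let $e_H=\sum_{A\cap H}w_ie_i$ and $e_L=\sum_{A\cap L}w_ie_i$, and define $\eta_H$ and $\eta_L$ in the same way.

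**Lemma 4.** *For $i\in A$,*

$$\varepsilon_i(t+1)=(\xi_i+O(M))\,\varepsilon_i+e_i, \tag{3.2}$$

$$\varepsilon_i(t+1)=(\lambda+k\bar\phi_i)\,\varepsilon_i+\eta_i+O(M^2). \tag{3.3}$$

*Moreover, $\eta_H\le\eta_L+O(M^2)$. If $A\cap L$ is nonempty, then also $e_H\le(1+O(M))\,e_L$.*

**Proof.** For $i\in A$, equation (2.1) reads

$$\varepsilon_i(t+1)=(1-\gamma)\varepsilon_i+\gamma\sum_\zeta\mu(\zeta\mid x_i)\bar\phi_i(\zeta).$$

In particular $\varepsilon_i(t+1)\ge\gamma\pi_N(1-\varepsilon_i)^N\bar\phi_i(N,0)$, so $\bar\phi_i(N,0)=O(M)$ by Lemma 3. By (S1) and symmetry,

$$\bar\phi_l(N,0)=O(M)\quad\text{and}\quad\phi_l(0,N)=O(M)\qquad\text{for all }l\in I. \tag{3.4}$$

In state $i\in A$, the sample $(N-1,1)$ has probability $N\pi_N\varepsilon_i(1+O(M))$, and samples with two or more $b$'s have probability $O(\varepsilon_i^2)$. If $\pi_1>0$, then $\bar\phi_i(0,1)=1-O(M)$ by (3.4). Substituting these estimates gives (3.2) and (3.3).

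Since $b$ is chosen only where $g_\zeta\le0$, we have $\sum_l\sigma_lw_l\mu(\zeta\mid x_l)\bar\phi_l(\zeta)\le0$ for each $\zeta$. Dropping the nonnegative terms with $l\in B\cap H$ gives

$$\sum_{l\in A\cap H}w_l\mu(\zeta\mid x_l)\bar\phi_l(\zeta)\le\sum_{l\in A\cap L}w_l\mu(\zeta\mid x_l)\bar\phi_l(\zeta)+\sum_{l\in B\cap L}w_l\mu(\zeta\mid x_l)\bar\phi_l(\zeta). \tag{3.5}$$

If $\zeta=(N-1,1)$ with $N\ge3$, the last sum is $O(M^2)$, because $\mu(\zeta\mid x_l)=O(\varepsilon_l^2)$ for $l\in B$. If $\zeta=(N,0)$, it is again $O(M^2)$, by (3.4) and $\mu(\zeta\mid x_l)=O(\varepsilon_l)$. Summing over these samples gives $\eta_H\le\eta_L+O(M^2)$.

Finally, let $j\in A\cap L$ and $\zeta=(N,0)$. By (S1), the last sum in (3.5) is $O(M)\,\bar\phi_j(\zeta)$. As $\mu(\zeta\mid x_j)\to\pi_N>0$, this is at most $O(M)$ times the middle sum. Summing over $N$ gives the last claim. □

The split pair is the one mixed sample that has probability of order $\varepsilon_i$ both in $A$ and in $B$. Let

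$$h_t(s)=\sum_i\sigma_iw_i\varepsilon_if_i(s\mid1,1),\qquad\text{so that}\qquad\int h_t=D_A-D_B .$$

Since $x_i(1-x_i)=\varepsilon_i+O(M^2)$, the functions $h_t$ and $g_{(1,1)}/(2\pi_2)$ differ by $O(M^2)$ in $L^1$. Optimality therefore implies

$$\sum_i\sigma_iw_i\varepsilon_i\phi_i=\int h_t^++O(M^2). \tag{3.6}$$

The next lemma bounds the speed of convergence from both sides.

**Lemma 5.**

(a) $D(t+1)\le\lambda D+\frac k2\big(D-\int|h_t|\big)+O(M^2)$. *In particular,*

$$D(t+1)\le\lambda D+k\min\{D_A,D_B\}+O(M^2).$$

(b) $\liminf_tM(t)^{1/t}>\lambda$.

**Proof.** (a) Multiply (3.3) by $\sigma_iw_i$, sum over $A$, and use $\eta_H\le\eta_L+O(M^2)$. Adding the mirror inequality for $B$ gives

$$D(t+1)\le\lambda D+k\Big(\sum_A\sigma_iw_i\varepsilon_i\bar\phi_i-\sum_B\sigma_iw_i\varepsilon_i\phi_i\Big)+O(M^2).$$

The expression in parentheses equals $D_A-\sum_I\sigma_iw_i\varepsilon_i\phi_i$. By (3.6) and $2\int h_t^+=\int|h_t|+D_A-D_B$, this is $\frac12(D-\int|h_t|)+O(M^2)$. The second inequality follows from $\int|h_t|\ge|D_A-D_B|$.

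(b) Take $i\in A$ and $l\in B$. By (3.2) and its mirror image,

$$\frac{\varepsilon_i(t+1)\varepsilon_l(t+1)}{\varepsilon_i(t)\varepsilon_l(t)}\ge(\lambda+k\bar\phi_i)(\lambda+k\phi_l)-O(M).$$

By (S1), $\bar\phi_i+\phi_l\ge\bar\phi_i+\phi_i/r\ge1/r$. So the right side is at least $\lambda^2+\lambda k/r-o(1)$. Since $0<\varepsilon_i\varepsilon_l=O(M^2)$, the claim follows. □

We now compare dissent from wrong herds with dissent from correct ones. Let $\rho_A=v_A/u_A$ and $\rho_B=v_B/u_B$. The denominators are positive because $\mathbf x^*$ is stationary. Also let

$$\omega(t)=\min_{i\in H,\,j\in L}(\phi_i-\phi_j)\ge0,$$

which measures how much holders of a split pair respond to their signals.

**Lemma 6.** *The ratios $\rho_A(t)$ and $\rho_B(t)$ converge to limits $\rho_A^*,\rho_B^*\in[0,1)$. If $\mathbf x^*$ is inefficient, then $\omega(t)\to0$.*

**Proof.** If $A\cap L$ is empty, then $\rho_A\equiv0$. Suppose that it is not, and let $\xi=\max_{A\cap H}\xi_i$. This number is bounded, and it is at least $\lambda>0$. Lemma 1(c) gives $\xi_j\ge\xi+k\omega$ for all $j\in A\cap L$. By Lemma 4,

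$$v_A(t+1)\ge(\xi+k\omega-O(M))\,v_A+e_L,\qquad u_A(t+1)\le(\xi+O(M))\,u_A+(1+O(M))\,e_L .$$

A ratio of sums is at least the smaller of the ratios of corresponding terms. So there are constants $C,c_1>0$ such that

$$\rho_A(t+1)\ge(1-CM(t))\min\{(1+c_1\omega(t))\,\rho_A(t),\ 1\}. \tag{3.7}$$

Put $\hat\rho=\min\{\rho_A,1\}$. Then $\hat\rho(t+1)\ge(1-CM(t))\hat\rho(t)$, and $\hat\rho(t)>0$ because the path is interior. Since $\sum_tM(t)<\infty$, the products $\prod_{T\le\tau<t}(1-CM(\tau))$ converge to a positive limit when $T$ is large. Dividing $\hat\rho(t)$ by them gives a bounded nondecreasing sequence. Hence $\hat\rho(t)$ converges to some $\rho_A^*\in(0,1]$.

Suppose that $\rho_A^*=1$. Then $D_A=(1-\rho_A)u_A\le o(M)$. Lemmas 5(a) and 3 give $D(t+1)\le(\lambda+o(1))D(t)$, and so $\limsup M(t)^{1/t}\le\lambda$. This contradicts Lemma 5(b). Therefore $0<\rho_A^*<1$ and $\rho_A(t)\to\rho_A^*$. Now (3.7) forces $\omega(t)\to0$.

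The same argument applies to $B$. If $\mathbf x^*$ is inefficient, at least one of $A\cap L$ and $B\cap H$ is nonempty, so $\omega(t)\to0$. □

### 3.3. Efficiency

By Lemma 6, an inefficient nonconstant corner can be approached only if holders of a split pair come to ignore their signals. We show that this is impossible under (1.1).

**Theorem 1.** *Assume (S1)–(S3), $\pi_2>0$ and $\kappa>\Lambda$. Consider any equilibrium with an interior initial position.*

(a) *The path converges either to the efficient corner or to a constant stationary corner.*

(b) *If signals are minimally informative, the path converges to the efficient corner. In every state, the share of agents who use the worse alternative is $O(\beta^t)$, where*

$$\beta=1-\gamma\pi_2d-\gamma\sum_{N\ge3}\pi_N<1 .$$

**Proof.** (a) By Lemma 2, the path converges to a stationary corner. Suppose that this corner is nonconstant and inefficient. We derive a contradiction in four steps.

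*Step 1: Holders of a split pair almost all make the same choice.* By Lemma 6, $\omega(t)\to0$. Apply Lemma 1(c) to the states $i$ and $j$ that attain the minimum in $\omega(t)$. This gives $\min\{\phi_j,\bar\phi_j\}\le\omega(t)/d$. By (S1), $\phi_l\le r\phi_j$ and $\bar\phi_l\le r\bar\phi_j$ for every $l$. So there are $\chi(t)\in\{0,1\}$ such that

$$\phi_l=\chi(t)+o(1)\qquad\text{for all }l\in I.$$

Then (3.6) gives $\int h_t^+=\chi(t)\int h_t+o(M)$. That is,

$$\int h_t^-=o(M)\ \text{ when }\chi(t)=1,\qquad\int h_t^+=o(M)\ \text{ when }\chi(t)=0. \tag{3.8}$$

*Step 2: The terms $\eta_i$ are negligible.* Let $F=v_A-\rho_A^*u_A$. By Lemma 6, $F(t)=o(M(t))$. By Lemma 3, $F(t+1)=o(M(t))$ as well. On the other hand, Lemma 4 and Step 1 give

$$F(t+1)=\big(\lambda+k(1-\chi(t))\big)F(t)+\eta_L-\rho_A^*\eta_H+o(M)\ \ge\ (1-\rho_A^*)\eta_L-o(M).$$

Since $\rho_A^*<1$, we obtain $\eta_L=o(M)$, and then $\eta_H=o(M)$ by Lemma 4. Substituting into (3.3), and arguing in the same way for $B$, we find

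$$\varepsilon_i(t+1)=\begin{cases}\big(\lambda+k(1-\chi(t))\big)\,\varepsilon_i+o(M),&i\in A,\\[2pt]\big(\lambda+k\chi(t)\big)\,\varepsilon_i+o(M),&i\in B.\end{cases} \tag{3.9}$$

*Step 3: The common choice switches infinitely often.* Suppose that $\chi(t)=1$ for all large $t$. By (3.8), $D_A-D_B=\int h_t\ge-o(M)$. Together with $D_A+D_B\ge c_0M$, this shows that $M_A:=u_A+v_A$ satisfies $M_A\ge D_A\ge c_0M/3$.

Now (3.9) gives $M_A(t+1)=(\lambda+o(1))M_A(t)$. Hence $\limsup M(t)^{1/t}\le\lambda$, contrary to Lemma 5(b). By symmetry, $\chi(t)$ is not eventually 0 either. So there are infinitely many $t$ with $\chi(t)=1$ and $\chi(t+1)=0$.

*Step 4: These switches require $\kappa\le\Lambda$.* Along a subsequence of these dates, $(w_i\varepsilon_i(t)/M(t))_{i\in I}$ converges to some $c\ge0$ with $\sum_ic_i=1$. By (3.9), $(w_i\varepsilon_i(t+1)/M(t))_{i\in I}$ converges to a vector $c'$ with $\lambda c\le c'\le(\lambda+k)c$.

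Divide (3.8) at dates $t$ and $t+1$ by $M(t)$ and pass to the limit, using $M(t+1)=O(M(t))$. For the split pair we obtain $P_c\ge Q_c$ and $P_{c'}\le Q_{c'}$ almost everywhere. Hence

$$\lambda Q_c\le\lambda P_c\le P_{c'}\le Q_{c'}\le(\lambda+k)Q_c .$$

As $P_c+Q_c>0$, both functions are positive, and $1\le P_c/Q_c\le\Lambda$ almost everywhere. Lemma 1(a) now gives $\kappa\le\Lambda$, a contradiction.

(b) Minimal informativeness excludes the constant corners, so the limit is efficient. At the efficient corner $D=M$, and Lemma 1(b) gives $\int|h_t|\ge dM$. By Lemma 5(a),

$$M(t+1)\le\Big(\lambda+\frac k2(1-d)+O(M(t))\Big)M(t)=\big(\beta+O(M(t))\big)M(t).$$

Since $\beta>0$ and $\sum_tM(t)<\infty$, it follows that $M(t)=O(\beta^t)$. □

**Remark.** Part (a) is an all-or-nothing statement. Even without minimal informativeness, the long-run choice is either correct in every state or independent of the state. Some restriction on the initial position is unavoidable, because a path that starts at a strictly stationary inefficient corner never leaves it.

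## 4. Larger samples and rapid turnover

### 4.1. Inefficient herds that attract

If nobody samples exactly two others, agents can ignore lone dissenters forever. If some do but turnover is too rapid, holders of a split pair can alternate between $a$ and $b$ without ever using their signals.

**Theorem 2.** *Assume (S1)–(S3) and $\pi_1<1$, and let $\mathbf x^*$ be a nonconstant, strictly stationary corner. Suppose that either*

(i) *$\pi_2=0$, or*

(ii) *$\pi_2>0$ and $\kappa_{ij}<\Lambda$ for some $i\in A\cap H$ and $j\in B\cap L$.*

*Then there is a nonempty open set of interior initial positions from which every equilibrium path converges to $\mathbf x^*$.*

**Proof.** See Appendix A. □

Such corners can be inefficient, whatever the signals. Take three states with $H=\{1\}$, $L=\{2,3\}$ and $f_2=f_3$, and choose the prior so that $w_3<w_1/r$ and $w_2+w_3=w_1$. The function $f_1-f_2$ takes both signs with positive probability, so signals are minimally informative. The inefficient corner $(1,0,1)$ is strictly stationary, because $w_1f_1-w_3f_3\ge(w_1/r-w_3)f_3$. Thus, for any two signal distributions that satisfy (S1) and (S2), the conclusion of Theorem 1(b) fails for some prior whenever $\pi_2=0$ or $\kappa<\Lambda$.

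### 4.2. The two-payoff model

In BF's model the two theorems combine into a criterion for each given prior. Call the prior *generic* if every nonconstant stationary corner is strictly stationary.

This excludes only finitely many hyperplanes of priors. Indeed, write $\ell$ for the common value of the $\ell_{ij}$. The first inequality in (2.2) then says that

$$\operatorname{ess\,inf}\ell(\cdot\mid N,0)\sum_{A\cap H}w_i\ \ge\sum_{A\cap L}w_i ,$$

and it holds with the required margin unless the two sides are equal. The second inequality is similar.

**Corollary 1.** *In the two-payoff model, assume (S1), (S2), $\pi_1<1$, minimal informativeness and a generic prior. If $\pi_2>0$, assume also that $\kappa\ne\Lambda$. Then every equilibrium converges to efficiency from every interior initial position if and only if at least one of the following holds:*

(i) *no inefficient corner is stationary;*

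(ii) *$\pi_2>0$ and $\kappa>\Lambda$.*

**Proof.** Condition (i) suffices by Lemma 2, and (ii) suffices by Theorem 1. If (i) fails, there is an inefficient stationary corner. It is nonconstant by minimal informativeness, and strictly stationary by genericity. If (ii) also fails, then Theorem 2 applies, since $\kappa_{ij}=\kappa$ for all $i\in H$ and $j\in L$. □

With only two states, minimal informativeness implies (i). This is how BF prove their Theorem 4. Condition (ii) is the new case.

### 4.3. An example

Let $(\Delta_1,\Delta_2,\Delta_3)=(1,-1,-1)$ and $(p_1,p_2,p_3)=(0.55,0.25,0.20)$. In every sample, the signal names the better alternative with probability $2/3$, so $\kappa=4$. Signals are minimally informative. The corner $(1,0,1)$, at which everyone is wrong with probability $1/5$, is strictly stationary because $0.55/3>0.20\cdot2/3$.

- If everyone samples two others and $\gamma<3/5$, every interior path converges to efficiency.
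- If everyone samples two others and $\gamma>3/5$, an open set of interior initial positions leads to $(1,0,1)$.
- If everyone samples $N\ge3$ others, an open set of interior initial positions leads to $(1,0,1)$, for every $\gamma$ and however large $N$ is.
- If $\gamma=1/2$, one percent of agents sample two others, and the rest sample $N\ge3$, then $\Lambda=1.02$. Every interior path again converges to efficiency.

The same conclusions hold if $\Delta_2=-1.1$. The payoff difference then determines the initial popularity. So for $N\ge3$, BF's Theorem 4 does not extend even to three payoff levels.

## 5. Related work

The closest work is BF, from which we take the model and the comparison of optimal choice with imitation. Similar comparisons underlie Smith and Sørensen's (2020) analysis of random sampling and the improvement principle of Acemoglu et al. (2011). On its own, this argument shows only that the limit is stationary. Theorem 1 selects among stationary points, by following the relative amounts of dissent as they vanish.

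In the sequential models of Banerjee (1992), Bikhchandani et al. (1992) and Smith and Sørensen (2000), bounded signals allow wrong herds. Kartik et al. (2024) treat many states and general networks. They show that a condition called excludability guarantees learning, but this condition fails under (S1). Chen (2026) studies many states with complete observation of past actions. He finds that inefficient stationary beliefs can exist and yet be avoided from generic priors outside the stationary set, which parallels our distinction between stationary and reachable herds. In his setting, however, bounded signals produce wrong herds for every full-support prior.

Lévy et al. (2024) study word-of-mouth learning when a binary state changes over time, and find that welfare need not increase with the sample size. For samples of two, they observe that dissent evolves multiplicatively near a consensus, and that alternating upward and downward steps shrink it on balance (see Proposition 2 of the arXiv version). The same effect drives case (ii) of our Theorem 2. There the alternation comes from the agents' own inferences, while in their model it comes from changes in the state.

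The idea that small samples can help is familiar from models with exogenous decision rules. Ellison and Fudenberg (1995) find that limited communication can promote efficient learning by rule-of-thumb agents. Oyama et al. (2015) show that sampling best-response dynamics with enough small samples can select an equilibrium from almost all initial states. Heller and Mohlin (2018) relate the lasting influence of initial behavior to the expected sample size. Our agents are Bayesian, so their rule changes with the position of the system. What matters here is the presence of samples of size exactly two, and an arbitrarily small share of them suffices.

## 6. Concluding remarks

Uncertainty about how a population started need not prevent it from learning. With finitely many states, bounded and ordered signals that can overturn the prior, and an interior start, condition (1.1) guarantees efficiency. The agents who secure this outcome are those whose samples do not reveal which way the herd runs.

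Several cases remain open. We have not settled the boundary $\kappa=\Lambda$. The proof uses the finiteness of the state space, which ensures that dissent eventually becomes small in all states at once, so we make no claim about continuous distributions of initial popularity. The rate $\beta$ is asymptotic, and it does not bound the time that a path may spend near a wrong herd. Finally, we do not know what replaces (1.1) with three or more alternatives or with biased sampling.

## Appendix A

**Proof of Lemma 1.** For all signals $s,s'$ and every real $\theta$,

$$P_c(s)Q_c(s')-\theta P_c(s')Q_c(s)=\sum_{i\in H,\,j\in L}c_ic_jf_j(s)f_j(s')\big[\ell_{ij}(s)-\theta\ell_{ij}(s')\big]. \tag{A.1}$$

(a) Fix $0<\theta<\kappa(\zeta)$. For $\delta>0$, the sets $\{\ell_{ij}>\operatorname{ess\,sup}\ell_{ij}-\delta\}$ have positive measure, and by (S3) they are nested. So their intersection $S^+$ has positive measure. The same is true of the intersection $S^-$ of the sets $\{\ell_{ij}<\operatorname{ess\,inf}\ell_{ij}+\delta\}$.

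If $\delta$ is small, every bracket in (A.1) is nonnegative for $s\in S^+$ and $s'\in S^-$. Hence $\operatorname{ess\,sup}(P_c/Q_c)\ge\theta\operatorname{ess\,inf}(P_c/Q_c)$. Now let $\theta\uparrow\kappa(\zeta)$.

(b) If $c\ne0$ and $P_c=Q_c$ almost everywhere, then both are positive and their ratio is constant. This contradicts (a), since $\kappa(\zeta)>1$. The claim follows by continuity and compactness.

(c) Put $c_l=w_l\mu(\zeta\mid x_l)>0$, so that $g_\zeta=P_c-Q_c$, and write $\psi$ for the decision rule. Suppose that $\ell_{ij}(s)>\ell_{ij}(s')$. By (S3) and (A.1) with $\theta=1$, the ratio $P_c/Q_c$ is strictly larger at $s$ than at $s'$. Hence $\psi(s)=1$ or $\psi(s')=0$.

It follows that there is a threshold above which $\ell_{ij}$ gives $\psi=1$ and below which it gives $\psi=0$. By the Neyman–Pearson lemma, $\psi$ maximizes $\int\psi'f_i$ among all $[0,1]$-valued rules $\psi'$ with $\int\psi'f_j=y$, where $y=\phi_j(\zeta)$.

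Let $\psi_0$ be the indicator of $\{f_i>f_j\}$, and let $y_0=\int\psi_0f_j\in(0,1)$. Then $\int\psi_0(f_i-f_j)=\frac12\int|f_i-f_j|\ge d_\zeta$. If $y\le y_0$, comparison with $\psi'=(y/y_0)\psi_0$ gives $\phi_i(\zeta)-y\ge yd_\zeta$. If $y>y_0$, comparison with $\psi'=1-\frac{1-y}{1-y_0}(1-\psi_0)$ gives $\phi_i(\zeta)-y\ge(1-y)d_\zeta$. □

**Proof of Theorem 2.** We construct a reference path for the weighted dissent $c_l(t)=w_l|x_l(t)-x_l^*|$, and show that equilibrium paths starting close to it remain close.

In case (ii), let $\ell_-$ and $\ell_+$ be the essential infimum and supremum of $\ell_{ij}(\cdot\mid1,1)$. Since $\ell_+/\ell_-<\Lambda$, we can choose $y>0$ and $\theta>1$ with

$$y\ell_->\theta^3,\qquad y\ell_+/\Lambda<\theta^{-3}. \tag{A.2}$$

In case (i), where $k=0$ and $\Lambda=1$, take any $i\in A\cap H$ and $j\in B\cap L$, and put $y=1$ and $\theta=2$.

For small $\alpha,\nu\in(0,1)$, set $z_i(0)=y\alpha$, $z_j(0)=\alpha$, and $z_l(0)=\nu\alpha$ for all other $l$. Let $z_l(t+1)=q_l(t)z_l(t)$, where

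$$q_l(t)=\begin{cases}\lambda,&\text{if }l\in A\text{ and }t\text{ is even, or }l\in B\text{ and }t\text{ is odd},\\ \lambda+k,&\text{otherwise.}\end{cases}$$

The ratio $z_i/z_j$ is $y$ at even dates and $y/\Lambda$ at odd dates, and $z_l\le\nu z_j$ for $l\ne i,j$. Since $\pi_1<1$,

$$\lambda(\lambda+k)=\Big(1-\gamma\sum_{N\ge3}\pi_N\Big)^2-\gamma^2\pi_2^2<1 .$$

Hence $\sum_t\max_lz_l(t)=O(\alpha)$. In this proof, implied constants do not depend on $t$, $s$, $\alpha$ or $\nu$.

Suppose that at date $t$

$$\theta^{-1}<c_l(t)/z_l(t)<\theta\qquad\text{for all }l. \tag{A.3}$$

If $\alpha$ and $\nu$ are small enough, then choices at date $t$ are determined as follows, for almost every signal.

*Unanimous samples are followed.* By (S1),

$$g_{(N,0)}/\pi_N=\sum_{l\in A}\sigma_lw_lf_l+O(\alpha)\max_lf_l ,$$

which is positive by strict stationarity. In the same way, $g_{(0,N)}<0$.

*A lone dissenter in a sample of size $N\ge3$ is ignored.* By (S1) and (A.3),

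$$g_{(N-1,1)}/(N\pi_N)=c_if_i\,[1+O(\nu+\alpha)]>0 .$$

Here the other states in $A$ contribute $O(\nu)c_if_i$. A state $l\in B$ contributes $O(c_l^2)f_i$, which is $O(\alpha)c_if_i$. In the same way, $g_{(1,N-1)}<0$.

*In case (ii), holders of a split pair choose $a$ at even dates and $b$ at odd dates.* We have

$$g_{(1,1)}/(2\pi_2)=c_jf_j\,\big[(c_i/c_j)\,\ell_{ij}-1+O(\nu+\alpha)\big].$$

By (A.2) and (A.3), $(c_i/c_j)\ell_{ij}$ exceeds $\theta$ at even dates and is below $1/\theta$ at odd dates.

In state $l$, samples with two or more dissenters have probability $O(c_l^2)$. Substituting the choices above into (2.1) therefore gives

$$c_l(t+1)=q_l(t)\,c_l(t)\,\big[1+O(z_l(t))\big]. \tag{A.4}$$

Now consider the initial positions with $\theta^{-1/2}<c_l(0)/z_l(0)<\theta^{1/2}$ for all $l$. For small $\alpha$ they form a nonempty open set of interior positions. If (A.3) holds through date $t$, then by (A.4) the total change in $\log(c_l/z_l)$ through date $t+1$ is $O(\alpha)$, uniformly in $t$. For small $\alpha$ this is less than $\frac12\log\theta$, so (A.3) holds at $t+1$. By induction it holds at all dates. Since $z_l(t)\to0$, we conclude that $\mathbf x(t)\to\mathbf x^*$. □
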